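# Global error bounds for most source terms of extended vertical linear complementarity problems whose Dashnic–Zusmanovich or Dashnic–Zusmanovich-B blocks share an index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for the extended vertical linear complementarity problem with Dashnic–Zusmanovich (*DZ*) or *DZ-B* blocks have been studied under cross conditions that couple the blocks. We drop these conditions and assume only that the blocks, or their $B^+$ parts, are *DZ* matrices with positive diagonals and a common index $p$. The problem is then solvable for every source term if and only if one asymptotic slope is positive. In that case an explicit global error bound with a constant of order $\tau$ holds after the $p$th components of the source term are shifted by any number outside a set of measure $O(\tau^{-1/2})$. For *DZ* blocks the implied constants depend only on norms, dominance margins and two asymptotic slopes, and not on the order or the number of the blocks. Among such estimates the exponent $1/2$ is best possible. If two different indices are allowed, no positive exponent is possible.

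**MSC:** 90C33; 65G50; 90C31; 26A16

**Keywords:** Dashnic–Zusmanovich matrices; Dashnic–Zusmanovich-B matrices; Error bound; Extended vertical linear complementarity problem; Quantitative Sard theorem

## 1 Introduction

Let $M=(M_0,\dots,M_k)$ consist of real $n\times n$ blocks, $n\ge2$, and let the source term $q=(q_0,\dots,q_k)$ consist of vectors in $R^n$. The extended vertical linear complementarity problem EVLCP$(M,q)$ asks for a zero of the residual
$$r(x)=\min(M_0x+q_0,\dots,M_kx+q_k),$$
the minimum being taken in each component. The choice $k=1$, $M_0=I$, $q_0=0$ gives the linear complementarity problem (LCP).

Gowda and Sznajder [1] showed that unique solvability for all $q$ is equivalent to the row W-property. Under this property, Zhang, Chen and Xiu [2] and Wu and Wang [3] obtained global error bounds. These are explicit when the blocks are strictly diagonally dominant (*SDD*) with positive diagonals, a hypothesis that is checked one block at a time. Zhao and Sun [4] considered *DZ* and *DZ-B* blocks. They added *cross conditions*, which compare a row of one block with the rows of another and restore the row W-property.

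We ask what remains of the error bound when the cross conditions are removed. There may then be no solution or several, and the bounds of [2–4] do not apply. General theory gives a local error bound [5], and a global one under conditions on the homogeneous problem [6, 7]. However, the constant depends on $q$, and these results do not say how large it is for a typical $q$.

Suppose that the *DZ* blocks have positive diagonals and share their distinguished index $p$. Subtract a number $c$ from the $p$th component of every $q_l$, and let $\kappa(c)$ be the best global error bound constant of the shifted problem. We prove the following.

- Solvability for all $q$ is decided by the sign of one number. When it is positive, $\{c:\kappa(c)>\tau\}$ has measure $O(\tau^{-1/2})$, with explicit constants in which $n$ and $k$ do not appear (Theorem 3). A localized version needs no solvability assumption (Theorem 2).
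- The same holds for *DZ-B* blocks with a common index, with a factor $\max\{1,n-2\}$ in one constant. Here solvability for all $q$ is decided by one linear program (Theorem 4).
- For estimates independent of $n$ and $k$, the exponent $1/2$ is optimal (Theorem 5).
- With two indices, and shifts in both components, the exceptional set can have area of order $(\log\tau)^{-2}$ as the size grows (Theorem 6). The power law therefore depends on the common index.

Bounding a condition measure after a random perturbation is the idea of smoothed analysis [8]. Our main tool, Proposition 2, is a quantitative Sard-type statement. The closest results we know give metric regularity at generic values of tame maps [9] and bi-Lipschitz decompositions of Lipschitz maps [10, 11]. We have not found the rate $\tau^{-1/2}$ in that literature.

Section 2 collects known facts and reduces the problem to one variable. Sections 3 and 4 treat *DZ* and *DZ-B* blocks, each with an example. Section 5 gives the two lower bounds, and Section 6 concludes.

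## 2 Preliminaries

All norms and distances are taken in the infinity norm, and $\|q\|=\max_l\|q_l\|$. We write $N=\{1,\dots,n\}$, $e=(1,\dots,1)^T$, $e_p$ for the $p$th unit vector, and $R_i(A)=\sum_{j\ne i}|a_{ij}|$. Lebesgue measure is denoted by $|\cdot|$. The exceptional sets below are semialgebraic, hence measurable.

A *mixture* of $M$ is a matrix $\sum_lD_lM_l$, where the $D_l$ are nonnegative diagonal matrices with sum $I$. It is a *representative* if each of its rows is taken from a single block.

**Theorem 1** ([1]) *EVLCP$(M,q)$ has exactly one solution for every $q$ if and only if $M$ has the row W-property, that is, $\min_lM_lx\le0\le\max_lM_lx$ holds only for $x=0$.*

The two inequalities say that some mixture annihilates $x$. So the row W-property means that all mixtures are nonsingular.

**Lemma 1** ([12]) *If $A$ is SDD, then $\|A^{-1}\|\le1/\min_i(|a_{ii}|-R_i(A))$.*

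A difference of two minima lies between the smallest and the largest termwise difference. This gives the next identity, as in [3].

**Lemma 2** *Let $r,\tilde r$ be the residuals for $q,\tilde q$. For any $x,y$ there are a mixture $A$ and a vector $w$ with $\|w\|\le\|q-\tilde q\|$ such that $r(x)-\tilde r(y)=A(x-y)+w$.*

We also use the following form of Riesz's rising sun inequality [13].

**Lemma 3** *Let $\Psi:R\to[0,V]$ be nondecreasing, let $a>0$, and let $Z$ be measurable. If each $c\in Z$ satisfies $\Psi(c)-\Psi(c-h)\ge ah$ for some $h>0$, then $|Z|\le V/a$.*

*Proof* We may assume that $Z$ is compact. The set $X=\{y:a|Z\cap[y,\infty)|\le V-\Psi(y)\}$ contains all large $y$. Suppose that $y_*=\inf X$ is finite. Then $y_*\in X$ by monotonicity of $\Psi$. If $y_*\in Z$, then $y_*-h\in X$ for the corresponding $h$. If $y_*\notin Z$, then all slightly smaller numbers lie in $X$. Both cases are impossible. Hence $X$ is unbounded below, and $a|Z|\le V$. □

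Fix $p\in N$. A hat denotes deletion of the $p$th component of a vector, or of the $p$th row and column of a matrix. Replacing every $q_l$ by $q_l-ce_p$ gives the residual and solution set
$$r_c(x)=r(x)-ce_p,\qquad S(c)=\{x:r_c(x)=0\}.$$
Let $\kappa(c)\in[0,\infty]$ be the least constant such that
$$\operatorname{dist}(x,S(c))\le\kappa(c)\|r_c(x)\|\quad\text{for all }x\in R^n.$$

Both matrix classes will satisfy the following condition with an explicit $\gamma$.

**(H)** *For every mixture $A$, the matrix $\hat A$ is nonsingular and $\|\hat A^{-1}\|\le\gamma$.*

Given $\gamma$, put $\rho=\max_lR_p(M_l)$ and
$$\lambda=\max\Big\{1,\ \gamma\max_{l,\,j\ne p}|(M_l)_{jp}|\Big\},\qquad\Gamma=1+\gamma\rho,\qquad L=\max_l|(M_l)_{pp}|+\lambda\rho.\tag{1}$$

Under (H), Theorem 1 applies to $(\hat M_0,\dots,\hat M_k)$. So for each real $t$ there is a unique $z(t)$ with $z(t)_p=t$ and $r(z(t))_j=0$ for all $j\ne p$. Define
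$$\phi(t)=r(z(t))_p.$$
Then $S(c)=z(\phi^{-1}(c))$. For $q=0$ we write $z_0$ and $\phi_0$. These functions are positively homogeneous, so $\phi_0$ is determined by the *asymptotic slopes*
$$\delta_+=\phi_0(1),\qquad\delta_-=-\phi_0(-1).$$

**Lemma 4** *Assume (H).*

(i) *$z$ is $\lambda$-Lipschitz and $\phi$ is $L$-Lipschitz.*

(ii) *For all $x$ and $c$, $\|x-z(x_p)\|\le\gamma\|r_c(x)\|$ and $|\phi(x_p)-c|\le\Gamma\|r_c(x)\|$.*

(iii) *$|\phi(t)-\phi_0(t)|\le\Gamma\|q\|$ for all $t$.*

(iv) *$\phi$ has at most $(k+1)^n$ affine pieces, and the constant term of each is at most $\Gamma\|q\|$ in modulus.*

*Proof* For a mixture $A$, let $f^T$ and $g$ be its $p$th row and column with $a_{pp}$ removed. The Schur complement $s(A)=a_{pp}-f^T\hat A^{-1}g$ satisfies $|s(A)|\le L$. If $y=Au$, then
$$\hat u=\hat A^{-1}(\hat y-u_pg),\qquad y_p=s(A)u_p+f^T\hat A^{-1}\hat y.\tag{2}$$
Consequently
$$\|u\|\le\lambda|u_p|+\gamma\|\hat y\|,\qquad|y_p-s(A)u_p|\le\gamma\rho\|\hat y\|.\tag{3}$$
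We apply (3) with the mixture supplied by Lemma 2.

- For (i), take $u=z(t)-z(t')$, so that $y=(\phi(t)-\phi(t'))e_p$.
- For (ii), take $u=x-z(x_p)$, so that $u_p=0$ and $y=r_c(x)-(\phi(x_p)-c)e_p$.
- For (iii), take $u=z(t)-z_0(t)$, so that $u_p=0$ and $y=(\phi(t)-\phi_0(t))e_p-w$ with $\|w\|\le\|q\|$.

For (iv), choose one block for each row. This gives a representative $A$ and a matching vector $w$ of entries of $q$. The points $x$ at which these rows attain the minima and $r(x)_j=0$ for $j\neq p$ form a convex polyhedron. Its projection onto the $p$th axis is an interval, and these intervals cover $R$. On such an interval $Az(t)=\phi(t)e_p-w$, so (2) gives $\phi(t)=s(A)t+w_p-f^T\hat A^{-1}\hat w$. □

## 3 A global error bound for Dashnic–Zusmanovich blocks with a common index

For $j\ne p$, put $d_j(A)=|a_{jj}|-R_j(A)+|a_{jp}|$.

**Definition 1** ([14]) A matrix $A$ is a *DZ matrix with index $p$* if $|a_{pp}|\,d_j(A)>R_p(A)\,|a_{jp}|$ for all $j\ne p$.

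The cross conditions of [4, Proposition 1] are the additional inequalities
$$(M_l)_{pp}\,d_j(M_m)>R_p(M_l)\,|(M_m)_{jp}|,\qquad l\ne m,\quad j\ne p.\tag{4}$$
We do not assume them. Two propositions prepare the main theorems.

**Proposition 1** *Let all $M_l$ be DZ matrices with index $p$ and positive diagonals. Then $\delta_->0$, and (H) holds with*
$$\gamma=\frac1{\min_{l,\,j\ne p}d_j(M_l)}.\tag{5}$$

*Proof* Definition 1 forces $d_j(M_l)>0$, and $d_j(M_l)$ is the dominance margin of row $j$ in $\hat M_l$. The diagonals are positive, so for every mixture $A$ the matrix $\hat A$ is *SDD* with positive diagonal and margins at least $1/\gamma$. Lemma 1 gives (H). Also $\det\hat A>0$.

Let $l_0$ minimize $t_l=R_p(M_l)/(M_l)_{pp}$. Then $d_j(M_l)>t_{l_0}|(M_l)_{jp}|$ for all $l$ and $j\neq p$. These inequalities persist when $t_{l_0}$ is replaced by a slightly larger number $t_*$. Let $A$ be a representative whose $p$th row comes from $M_{l_0}$. Multiplying its $p$th column by $t_*$ gives an *SDD* matrix with positive diagonal. Hence $s(A)=\det A/\det\hat A>0$.

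Choose the other rows of $A$ to attain the minima at $z_0(-1)$. By (2),
$$\phi_0(-1)\le(Az_0(-1))_p=-s(A)<0.\qquad\square$$

The next proposition concerns a function of one variable. It bounds the set of levels that the function nearly reaches at some point without reaching them nearby.

**Proposition 2** *Let $J$ be a compact interval of length $\ell>0$. Let $\phi:J\to R$ be $L$-Lipschitz with at most $P$ affine pieces, where $L>0$, and let $\tau\ge1/L$. Call $c$ exceptional if there is a point $t$ such that, with $h=|\phi(t)-c|$, the window $[t-\tau h,t+\tau h]$ lies in $J$ and contains no solution of $\phi=c$. Then the set $E$ of exceptional levels satisfies*
$$|E|\le\ell\,\min\Big\{4\sqrt{L/\tau},\ \frac{4\log_2P+7}{\tau}\Big\}.$$

*Proof* Necessarily $h>0$. Let $E^-$ consist of the levels that have such a point with $\phi(t)=c-h$. The other exceptional levels are treated by passing to $-\phi$.

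Call the components of $\{t\in J:\phi(t)<c\}$ the *$c$-gaps*. If $c'<c$, the $c'$-gaps refine the $c$-gaps, meaning that each of the former lies in one of the latter.

Let $c\in E^-$, with corresponding $t$ and $h$. By continuity, $\phi<c$ on the whole window. So $t$ cuts a $c$-gap into two parts of lengths
$$g''\ge g'\ge\tau h.\tag{6}$$
Since $t$ lies in no $(c-h)$-gap, the $(c-h)$-gaps refine the family obtained by making this cut.

*First estimate.* Fix an integer $K\ge1$. To a finite family of disjoint subintervals of $J$ with lengths $g_1\ge g_2\ge\cdots$, assign the potential
$$\sum_{j=1}^K(K+1-j)g_j\in[0,K\ell],$$
where missing lengths count as zero. This is the largest weighted sum of the lengths in which each of the weights $1,\dots,K$ is used at most once and all other weights are zero.

Refinement cannot increase the potential. Indeed, each coarse interval may be given the largest weight carried by a fine interval inside it.

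Next, cut one interval of a family with at most $K$ members. The new family has at most $K+1$ members, so they receive distinct weights from $\{0,\dots,K\}$. Rejoin the two parts and give their union the larger of their two weights. The weighted sum increases by at least the length of the shorter part. Thus the cut lowers the potential by at least that length.

Let $\Psi(c)$ be the potential of the $c$-gaps. It is nondecreasing in $c$. If $c\in E^-$ has at most $K$ gaps, then $\Psi(c)-\Psi(c-h)\ge\tau h$ by (6). By Lemma 3, these levels have measure at most $K\ell/\tau$.

If $c$ has more than $K$ gaps and is not the value of $\phi$ at a breakpoint, then $\phi=c$ has at least $2K$ solutions. Since
$$\int\#\phi^{-1}(c)\,dc=\int_J|\phi'|\le L\ell,$$
the levels with at least $2K$ solutions have measure at most $L\ell/(2K)$. The same set of levels serves in the argument for $-\phi$. Therefore
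$$|E|\le\frac{2K\ell}{\tau}+\frac{L\ell}{2K}.$$
For $K=\lceil\frac12\sqrt{L\tau}\rceil$ this is at most $\ell(2\sqrt{L/\tau}+2/\tau)\le4\ell\sqrt{L/\tau}$.

*Second estimate.* Now use the potential $\sum_j\psi(g_j)$, where $\psi(g)=g\log_2(1+Pg/\ell)$. It is at most $\ell\log_2(1+P)$. It does not increase under refinement, because $\psi(g)/g$ is increasing. If $\tau h\ge\ell/P$, the cut (6) lowers it by at least
$$g'\log_2\frac{1+2Pg'/\ell}{1+Pg'/\ell}\ge g'\log_2\frac32\ge\frac{\tau h}2.$$
Apply Lemma 3 for $\phi$ and for $-\phi$. The exceptional levels with $\tau h\ge\ell/P$ then have measure at most $4\ell(1+\log_2P)/\tau$.

Suppose finally that $h<\ell/(P\tau)$, and let $J'$ be an affine piece containing $t$. If $c\notin\phi(J')$, then $c$ lies outside the interval $\phi(J')$ but within $\ell/(P\tau)$ of it. Over all pieces, such levels have measure at most $2\ell/\tau$. If $c\in\phi(J')$, then the slope on $J'$ is less than $1/\tau$ in modulus, since the window contains no solution. The images of all such pieces have measure at most $\ell/\tau$. Adding the three contributions completes the proof. □

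From now on, write
$$\omega(\tau)=\min\Big\{4\sqrt{L/\tau},\ \frac{4n\log_2(k+1)+7}{\tau}\Big\}.$$
The constants in our first bound are read directly from the entries of the blocks.

**Theorem 2** *Let all $M_l$ be DZ matrices with index $p$ and positive diagonals, with constants (1) and (5). Fix $q$, a compact interval $J$ of positive length, and $\tau\ge1/L$. There is a set $E$ with $|E|\le|J|\,\omega(\tau)$ for which the following holds. If $c\notin E$ and both numbers $x_p\pm\tau\Gamma\|r_c(x)\|$ lie in $J$, then $S(c)\ne\emptyset$ and*
$$\operatorname{dist}(x,S(c))\le(\gamma+\lambda\Gamma\tau)\,\|r_c(x)\|.\tag{7}$$

*Proof* By Lemma 4(i) and (iv), Proposition 2 applies with $P=(k+1)^n$. Let $E$ be its exceptional set. Put $t=x_p$ and $h=|\phi(t)-c|$. By Lemma 4(ii), $h\le\Gamma\|r_c(x)\|$, so the window of $t$ lies in $J$. As $c\notin E$, the window contains a point $t^*$ with $\phi(t^*)=c$. Then $z(t^*)\in S(c)$ and
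$$\|x-z(t^*)\|\le\|x-z(t)\|+\lambda|t-t^*|\le\gamma\|r_c(x)\|+\lambda\tau h.\qquad\square$$

**Theorem 3** *Let all $M_l$ be DZ matrices with index $p$ and positive diagonals, with constants (1) and (5). Then EVLCP$(M,q)$ is solvable for every $q$ if and only if $\delta_+>0$. In that case put $\mu=\min\{\delta_+,\delta_-\}$. For every $q$ and every $\tau\ge2/\mu$,*
$$\big|\{c\in R:\kappa(c)>\gamma+\lambda\Gamma\tau\}\big|\ \le\ \frac{24\,\Gamma\|q\|}{\mu}\,\omega(\tau)\ \le\ \frac{96\,\Gamma\|q\|}{\mu}\sqrt{\frac L\tau}.\tag{8}$$

*Proof* Recall that $\delta_->0$. If $\delta_+\le0$, then $\phi_0\le0$ everywhere, and the problem with source term $(-e_p,\dots,-e_p)$ has no solution. If $\delta_+>0$, then Lemma 4(iii) gives $\phi(t)\to\pm\infty$ as $t\to\pm\infty$. So $\phi$ has a zero for every $q$.

Now let $\delta_+>0$, and put $b=\Gamma\|q\|$ and $T=4b/\mu$. Since $\mu\le L$, we have $\tau\ge1/L$. Suppose that $\kappa(c)>\gamma+\lambda\Gamma\tau$. By the last inequality in the proof of Theorem 2, some $t\in R$ has a window $W=[t-\tau h,t+\tau h]$, with $h=|\phi(t)-c|>0$, that contains no solution of $\phi=c$. We show that $W\subset[-3T,3T]$.

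Let $[t_1,t_2]$ be the right half of $W$ if $\phi(t)<c$, and the left half otherwise. In both cases
$$\phi(t_2)-\phi(t_1)<h\le\tfrac12\mu\tau h.\tag{9}$$
Lemma 4(iii) gives $\phi(t_2)-\phi(t_1)\ge\mu\tau h-2b$. Hence $\tau h<T$. In particular, no such $c$ exists when $q=0$, and we may assume $T>0$.

Consider an affine piece of slope $s$ containing a point $t'$ with $|t'|\ge T$. Lemma 4(iii) and (iv) give $|st'-\phi_0(t')|\le2b$, so $s\ge\mu-2b/T=\mu/2$. By (9), the interval $[t_1,t_2]$ must therefore meet $(-T,T)$. Since $|W|<2T$, we get $W\subset[-3T,3T]$.

Thus $c$ is exceptional for $J=[-3T,3T]$, and Proposition 2 gives (8). □

The slopes $\delta_\pm$ do not depend on $q$. They are found by solving two problems of order $n-1$ with *SDD* blocks. In probabilistic terms, (8) reads as follows.

**Corollary 1** *Under the hypotheses of Theorem 3, let $\delta_+>0$ and $0<\eta<1$, and let $c$ be random with density at most $1/\sigma$. With probability at least $1-\eta$, the bound (7) holds simultaneously for all $x\in R^n$, where*
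$$\tau=\max\Big\{\frac2\mu,\ L\Big(\frac{96\,\Gamma\|q\|}{\mu\sigma\eta}\Big)^2\Big\}.$$

*Example 1* For $\beta\ge0$, let
$$M_0=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad M_1=\begin{bmatrix}1&\beta\\0&1\end{bmatrix}.$$
Both are *DZ* matrices with index 1. For $\beta\ge1$ the all-ones matrix is a mixture, so the row W-property fails and [2–4] do not apply. For $\beta<1$ the conditions (4) hold, but
$$\left\|\begin{bmatrix}1&\beta\\1&1\end{bmatrix}^{-1}\right\|=\frac2{1-\beta}.$$
The constants of [2, 3] are at least this large. In contrast, $\phi_0(t)=t$, $\gamma=\lambda=\mu=1$ and $\Gamma=L=1+\beta$. So (8) is uniform as $\beta$ passes through 1.

This example also shows that [4, Theorem 6] needs correction. That theorem bounds the constant $\alpha_\infty(M)$ of [2] by 4 for every $\beta<1$, whereas $\alpha_\infty(M)\ge200$ for $\beta=0.99$. Its proof treats two weights of the form $(1-d)(1-d')$ and $dd'$ as if their sum were 1. Negating the off-diagonal entries gives the same counterexample to [4, Theorem 7].

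## 4 A global error bound for Dashnic–Zusmanovich-B blocks with a common index

For a real matrix $A$, let $v_i=\max\{0,\max_{j\ne i}a_{ij}\}$ and write $A=B^++ve^T$. The off-diagonal entries of $B^+$ are nonpositive.

**Definition 2** ([15], see also [4]) The matrix $A$ is a *DZ-B matrix with index $p$* if $B^+$ is a *DZ* matrix with index $p$.

The rank-one estimate below follows García-Esnaola and Peña [16]. Solving a complementarity problem by a single linear program is an idea of Mangasarian [17].

**Proposition 3** *Let all $M_l=B_l^++v_le^T$ be DZ-B matrices with index $p$, and let each $B_l^+$ have positive diagonal. Then $\delta_->0$, and (H) holds with*
$$\gamma=\frac{\max\{1,n-2\}}{\min_{l,\,j\ne p}d_j(B_l^+)}.\tag{10}$$
*Moreover, $z_0(t)$ is the unique solution of the linear program*
$$\min\ e^Tx\quad\text{subject to}\quad x_p=t,\quad(M_lx)_j\ge0\quad(0\le l\le k,\ j\ne p).\tag{11}$$

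*Proof* A mixture has the form $A=B+ve^T$, where $v\ge0$ and $B$ is a mixture of the $B_l^+$. As in Proposition 1, $\hat B$ is *SDD* with positive diagonal. Its off-diagonal entries are nonpositive, so $\hat B^{-1}\ge0$. With $w=\hat B^{-1}\hat v\ge0$ we have
$$\det\hat A=(1+e^Tw)\det\hat B>0,\qquad\hat A^{-1}=\Big(I-\frac{we^T}{1+e^Tw}\Big)\hat B^{-1}.$$
The $i$th absolute row sum of the matrix in parentheses is $1+(n-3)w_i/(1+e^Tw)\le\max\{1,n-2\}$. Lemma 1 now gives (H) with (10).

Choose $l_0$ as in Proposition 1, for the blocks $B_l^+$. Let $A$ be a representative whose $p$th row comes from $M_{l_0}$. The column scaling used there makes $B$ an *SDD* matrix with positive diagonal. Hence $\det B>0$ and $B^{-1}\ge0$, and
$$\det A=(1+e^TB^{-1}v)\det B>0.$$
So $s(A)>0$, and $\delta_->0$ follows as before.

Finally, let $A$ be a representative attaining the minima at $z=z_0(t)$. The point $z$ is feasible for (11), and every feasible $x$ satisfies $\hat A(\hat x-\hat z)\ge0$. The vector $e^T\hat A^{-1}=e^T\hat B^{-1}/(1+e^Tw)$ is strictly positive. Therefore $e^Tx>e^Tz$ unless $x=z$. □

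**Theorem 4** *Under the hypotheses of Proposition 3, the conclusions of Theorems 2 and 3 and of Corollary 1 hold with the constants (1) and (10). For rational blocks, solvability for every $q$ can be decided in polynomial time by solving (11) with $t=1$.*

*Proof* The proofs in Section 3 use the hypotheses on the blocks only through (H) and $\delta_->0$. Proposition 3 supplies both. The program (11) yields $z_0(1)$, and $\delta_+=\min_l(M_lz_0(1))_p$. □

*Example 2* Let
$$M_0=B_0^+=\begin{bmatrix}1&0&0\\-1&1&0\\-2&0&1\end{bmatrix},\qquad M_1=\begin{bmatrix}2&-3&1\\1&2&1\\1&1&2\end{bmatrix},\qquad B_1^+=\begin{bmatrix}1&-4&0\\0&1&0\\0&0&1\end{bmatrix}.$$
Both blocks are *DZ-B* matrices with index 1. The representative with its second row from $M_0$ and its other rows from $M_1$ has determinant $-4$, while $\det M_0=1$. So some mixture is singular, and the row W-property fails.

Here $z_0(1)=(1,1,2)^T$ and $z_0(-1)=(-1,\frac13,\frac13)^T$, which give $\delta_+=1$ and $\delta_-=\frac83$. The problem is therefore solvable for every $q$. Since $\gamma=1$, $\lambda=2$ and $\Gamma=5$, Theorem 4 gives
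$$|\{c:\kappa(c)>1+10\tau\}|\le2280\,\|q\|/\tau\qquad(\tau\ge2).$$

## 5 Sharpness of the error bounds

Throughout this section, $D\ge2$ is an integer and $\theta=\frac12(1-\frac1D)$. Since $(1-1/D)^{D-1}>1/3$,
$$\theta^i\ge2^{-i}/3\qquad(0\le i<D).\tag{12}$$
The length of a word $w$ is denoted by $|w|$.

**Theorem 5** *For each $D$ there is an EVLCP$(M,q)$ with $n=k+1=2^D$, whose blocks are DZ matrices with unit diagonals and a common index, such that $\gamma=\lambda=\mu=\|q\|=1$, $\Gamma=L=3$, and*
$$|\{c:\kappa(c)>\tau\}|\ge\frac D{6\tau}\qquad\text{for all }\tau\ge D^2.$$

At $\tau=D^2$ the lower bound equals $\frac16\tau^{-1/2}$. So the exponent in the last member of (8) cannot be improved. For fixed $D$, the theorem shows that the order $1/\tau$ in $\omega$ is also optimal, and that $\kappa$ can be unbounded.

*Proof* Consider the binary words of length less than $D$. Let $I_\emptyset=[0,1]$, and let $I_{w0}$ and $I_{w1}$ be the leftmost and rightmost closed subintervals of $I_w$ of length $\theta|I_w|$. Let $t_w$ be the midpoint of $I_w$. Order the words lexicographically, each word preceding its extensions, and put
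$$\varepsilon=\frac1{6D^2},\qquad v_w=\varepsilon\sum_{u\preceq w}2^{-|u|},\qquad f(t)=\min_u\,(v_u+|t-t_u|).$$
The intervals $(v_w-\varepsilon2^{-|w|},v_w)$ are disjoint and lie in $(0,D\varepsilon)$.

We claim that $f\ge v_w$ on $I_w$, and hence that $f(t_w)=v_w$. The terms with $u\succeq w$ are at least $v_w$. Let $u\prec w$, and let $\pi$ be the longest common prefix of $u$ and $w$. Then $I_w$ lies in one child of $I_\pi$, while $t_u$ either equals $t_\pi$ or lies in the other child. For $t\in I_w$, (12) gives
$$|t-t_u|\ge\frac{\theta^{|\pi|}}{2D}\ge D\varepsilon2^{-|\pi|}\ge v_w-v_u.$$
The last inequality holds because all words between $u$ and $w$ begin with $\pi$. This proves the claim.

Take unknowns $t=x_p$ and $y_u$, one for each word $u$. There is one block $*$ and one block for each word $w$. The components of $M_lx+q_l$ are as follows.

| Block | Component $p$ | Component $u$ |
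|---|---|---|
| $*$ | $t+1$ | $y_u+t-t_u$ |
| $w$ | $t+2y_w+v_w-t_w$ | $y_u$ |

Each $\hat M_l$ is the identity. In each block, either row $p$ or column $p$ vanishes off the diagonal. So all blocks are *DZ* matrices with index $p$. Elimination gives $y_u=\max\{0,t_u-t\}$, and therefore
$$\phi(t)=\min\{t+1,f(t)\},\qquad\phi_0(t)=\min\{t,|t|\}=t.$$
The stated constants follow.

Let $v_w-2^{-|w|}/(6\tau)<c<v_w$. At $x=z(t_w)$ the residual has norm $v_w-c$. Since $\phi\ge v_w>c$ on $I_w$, every solution is at distance at least $|I_w|/2\ge2^{-|w|}/6$ from $x$. Thus $\kappa(c)>\tau$. For $\tau\ge D^2$ these intervals of levels are disjoint, and their total length is $D/(6\tau)$. □

We next allow each block to have index 1 or index 2. For $c\in R^2$, define $\kappa(c)$ as before, using the residual $r(x)-c_1e_1-c_2e_2$. The proof maps nested squares onto a tree, a device in the spirit of Kaufman's construction [18] (see also [11]).

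**Theorem 6** *For each $D$ there is an EVLCP$(M,q)$, whose size depends on $D$, with $\|M_l\|\le5$, $\|q\|\le2$ and the following properties.*

(a) *Every block is a DZ matrix with unit diagonal and index 1 or 2. Deleting its first two rows and columns leaves the identity.*

(b) *The problem is solvable for every source term. For the zero source term, eliminating $x_3,\dots,x_n$ reduces the residual to the identity map of $R^2$.*

(c) *The set $\{c\in R^2:\kappa(c)>2^D\}$ has area at least $1/(18D^2)$.*

By (a) and (b), the analogues of all the constants in (8) stay bounded, and the analogue of $\mu$ equals 1. By (c), no estimate $O(\tau^{-\epsilon})$ with $\epsilon>0$ can hold independently of the size.

*Proof* *Step 1: a Lipschitz map whose image is null but finely spread.* Use words of length at most $D$ over four letters, and let $w^-$ be $w$ without its last letter. Let $Q_\emptyset=[0,1]^2$. For $w\ne\emptyset$, let $Q_w^*$ be the quarter of $Q_{w^-}$ named by the last letter of $w$. Let $Q_w$ be the concentric square of side $\theta^{|w|}$. The frame $Q_w^*\setminus Q_w$ has width $m_w=\theta^{|w|-1}/(4D)$. Put
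$$\chi_w(u)=\max\{0,\ 1-\operatorname{dist}(u,Q_w)/m_w\}.$$

Let $a=1/(3D)$. Label the dyadic subsquares of $X=[0,a]^2$ by the same words, and call their centres $\xi_w$. Define $F:R^2\to X$ by
$$F(u)=\xi_\emptyset+\sum_{w\ne\emptyset}\chi_w(u)(\xi_w-\xi_{w^-}).$$
The frames and the squares $Q_w$ with $|w|=D$ tile $Q_\emptyset$. On the frame of $w$ we have $F=\xi_{w^-}+\chi_w(\xi_w-\xi_{w^-})$. On $Q_w$ with $|w|=D$ we have $F=\xi_w$. Outside $Q_\emptyset$ we have $F=\xi_\emptyset$.

Hence the image $Y$ of $F$ is a finite union of segments. By (12),
$$\|\xi_w-\xi_{w^-}\|/m_w=aD(2\theta)^{1-|w|}\le1,$$
so the continuous map $F$ is 1-Lipschitz. Fix $0<\zeta\le a2^{-D-1}$ so small that the closed $\zeta$-neighbourhood of $Y$ has area at most $a^2/2$.

*Step 2: the blocks.* Let $u^1,\dots,u^m$ be a $\zeta/4$-net in $U=[-1,2]^2$. For $i=1,2$, the function $G_i(u)=F_i(u)-u_i$ is 2-Lipschitz and takes values in $[-2,1+a]$ on $U$. Therefore
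$$\tilde G_i(u)=\min_j\big(G_i(u^j)+2\|u-u^j\|\big)$$
satisfies $G_i\le\tilde G_i\le G_i+\zeta\le2$ on $U$.

Take $x=(u_1,u_2,y_1,\dots,y_m)$. Each affine map $M_lx+q_l$ is obtained from $(u_1+2,u_2+2,y_1,\dots,y_m)$ in one of two ways.

- For a given $i\in\{1,2\}$ and a given sign, replace every component $y_j$ by $y_j\pm\frac12(u_i-u_i^j)$.
- For a given pair $(i,j)$, replace component $i$ by $u_i+4y_j+G_i(u^j)$.

In both cases the block is a *DZ* matrix with index $i$. Property (a) and the norm bounds follow. The last $m$ equations give $y_j=\frac12\|u-u^j\|$. The first two residuals then become
$$\Phi_i(u)=u_i+\min\{2,\tilde G_i(u)\},$$
so $\|\Phi-F\|\le\zeta$ on $U$.

For an arbitrary source term $\tilde q$, the last $m$ equations still determine each $y_j$ continuously from $u$, with $y_j\ge-\|\tilde q\|$. The reduced residual $\tilde\Phi$ therefore satisfies $\|\tilde\Phi(u)-u\|\le5\|\tilde q\|$. For $\tilde q=0$ it is the identity. In general, Brouwer's theorem applied to $u\mapsto u-\tilde\Phi(u)$ gives a zero. This proves (b).

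*Step 3: the lower bound.* Let $c\in X$ be at distance greater than $\zeta$ from $Y$. Such points have area at least $a^2/2=1/(18D^2)$. The equation $\Phi(u)=c$ has no solution in $U$.

Choose $w$ of length $D$ with $\|c-\xi_w\|\le a2^{-D-1}$. Take $u\in Q_w$, and complete it to $x$ by setting $y_j=\frac12\|u-u^j\|$. The shifted residual at $x$ has norm at most $a2^{-D}$, while every solution is at distance at least 1 from $x$. Hence $\kappa(c)\ge2^D/a>2^D$. □

## 6 Conclusions

For *DZ* and *DZ-B* blocks with a common index and the stated positivity of the diagonals, the cross conditions are not needed for a global error bound at most source terms. Solvability for all source terms suffices, and it is decided by the sign of $\delta_+$. For *DZ* blocks the best size-independent rate for the exceptional set is $\tau^{-1/2}$. With two indices there is no size-independent power rate.

Two questions remain open. Our lower bounds use many blocks, and we do not know whether the exponent $1/2$ stays optimal when $k$ is fixed. We also do not know the exact size-independent rate for two indices.
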